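# Optimal Probabilities for Discovering a First-Order Definition Begin 1, 2/3, 3/5, 4/7, 9/16 and Fill (0, 7/13]

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the paradigm of Osherson, Stob and Weinstein, a scientist examines a countable model and must converge to a first-order definition of a distinguished predicate. We allow the scientist to toss coins, and call the supremum of the success probabilities that can be guaranteed on a class of models its *value*. The five largest possible values are 1, 2/3, 3/5, 4/7 and 9/16. In particular, their universal scientist solves every recursively axiomatizable class of value above 2/3, and this bound cannot be lowered. In contrast, every real number in (0, 7/13] is the value of an elementary class. Such a number is the value of a finitely axiomatizable class exactly when it is the limit of a computable nondecreasing sequence of rationals. The values strictly between 7/13 and 9/16 are not classified.

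## 1 Introduction

Osherson, Stob and Weinstein [11] study scientists who receive the atomic facts about a model one at a time and must settle on a first-order definition of a predicate C. Their positive results show that the boundary of solvability is hard to move. One computable scientist, supplied with the axioms, solves every recursively axiomatizable class that any scientist solves [11, Theorem (15)]. Nothing new becomes solvable if conjectures need only stabilize up to equivalence over the background theory [11, Theorem (28)]. All these scientists are deterministic. We ask how far the results extend to scientists who toss coins and are allowed to fail with some probability.

Earlier work suggests a discrete answer. For identifying recursive functions in the limit, Pitt [13] showed that learning power changes only at the probabilities 1, 1/2, 1/3, …. When just one conjecture is allowed, it changes above 1/2 exactly at the numbers n/(2n−1) [7, 6]. If conjectures must also be total programs, the whole hierarchy is well-ordered downward [2]. For language identification the hierarchy begins 1, 2/3, 5/8 [8], and dense hierarchies have been obtained by imposing monotonicity constraints on conjectures [10]. See [1] for a survey.

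We show that the discovery of definitions follows the sequence n/(2n−1) for four terms and then leaves it (Section 4.1). It also has a whole interval of optimal probabilities, reaching above 1/2 (Sections 4.2 and 4.3). The lower bounds on failure hold for all scientists, computable or not, with no constraint on their conjectures. All the examples use one finite relational vocabulary.

The reason lies in the nature of definitions. A formula of the form "if χ then φ, otherwise φ′" places separate bets on situations that the data may never distinguish. But the scientist must commit to all of these bets at once. This links many small allocation problems into a single linear program, in which we can encode a rotation of the circle.

## 2 Discovering definitions with the help of a coin

### 2.1 Paradigm

#### 2.1.1 Language, models and data

We follow [11]. Let L be a countable first-order language with identity and a distinguished unary predicate C. Wherever computability is mentioned, L is assumed to be effectively given. L(x) is the set of C-free formulas whose only free variable is x. All models are countable. A formula φ ∈ L(x) is *correct* in S if S ⊨ ∀x(Cx ↔ φ).

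An *environment* for S is an infinite list of exactly those atomic and negated atomic formulas that hold in S under some fixed assignment of the variables onto the domain. A *scientist* maps finite sequences of such formulas to L(x). It *succeeds* on an environment for S if its outputs on the initial segments converge to a formula correct in S. It *solves* a class K if it succeeds on every environment for every member of K.

The class MOD(T) of models of a theory T is called *elementary*. It is *recursively axiomatizable* if T can be taken recursively enumerable.

#### 2.1.2 Coins and success

For w: L(x) → [0,∞), write |w| for the sum of its values and w[S] for the sum over the formulas correct in S.

**(1) DEFINITION:** A *probabilistic scientist* Ψ is a family of scientists Ψ_ξ, indexed measurably by infinite sequences ξ of fair coin tosses. Let μ_e(φ) be the probability that Ψ_ξ converges to φ on the environment e.

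(a) Ψ *solves K with probability p* if μ_e[S] ≥ p for every S ∈ K and every environment e for S.

(b) The *value* val(K) is the supremum of the p for which such a Ψ exists.

(c) An *[m,n]-team* for K consists of n scientists, at least m of whom succeed on each environment for a member of K.

Choosing a member of an [m,n]-team at random solves K with probability m/n.

### 2.2 Locking

Fix Ψ. A *weighting* is a finitely supported w: L(x) → ℚ≥0 with |w| ≤ 1. A *claim* is a pair (t,w) with t ∈ ω and w a weighting.

A finite sequence σ *upholds* (t,w) if it is shorter than t, or if for each φ the following event has probability at least w(φ): Ψ_ξ outputs φ on every initial segment of σ of length at least t. If σ upholds a claim, so do its initial segments. An environment upholds a claim if all its initial segments do. Continuity of measure gives the following.

**(2)** (a) If e upholds (t,w), then w ≤ μ_e.

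(b) If w < μ_e on the support of w, then e upholds (t,w) for some t.

(c) If e upholds (t,w) and (t′,w′), it upholds (max(t,t′), max(w,w′)).

**(3) DEFINITION:** A *position* is a triple (σ,S,g), where g is a finite assignment that satisfies σ in S. It *locks* (t,w) if σ has length at least t and (t,w) is upheld by every extension of σ that is satisfied in S by some extension of g.

The empty position locks (0,0). Satisfiability of a finite sequence over g is an existential condition, so locks can be transferred.

**(4)** Suppose (σ,S,g) locks a claim, and g′ satisfies in S′ every universal formula that g satisfies in S. Then (σ,S′,g′) is a position that locks the same claim.

The next lemma is a weighted form of the locking argument of [4] and [11, Lemma (9)].

**(5) LEMMA:** Suppose μ_e[S] > q for every environment e for S. Any position in S that locks (t,w) extends to one that locks a claim (t′,w′) with w′ ≥ w and w′[S] ≥ q.

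*Proof:* Suppose not, and enumerate the claims (t′,w′) with w′ ≥ w and w′[S] ≥ q. We extend the given position in steps. At step i, lengthen it past the time t′ of the ith claim, and then extend it so that this claim is not upheld. This is possible because no extension locks the claim. Then assign the ith variable and name the ith element of S, if necessary. Finally, among the first i atomic or negated atomic formulas, append those whose variables are assigned and which are true.

The result is an environment e for S that upholds (t,w) and none of the enumerated claims. By (2)b, e upholds some (t″,w″) with w″[S] ≥ q. By (2)c it then upholds an enumerated claim, a contradiction. ■

### 2.3 Schemes

Successful scientists will be described by finite objects.

**(6) DEFINITION:** A *scheme* is a finite rooted tree with an ∃∀ sentence on each edge and a weighting w_v at each vertex v. We require w_v ≥ w_{v⁻}, where v⁻ is the parent of v and w_{v⁻} = 0 at the root.

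A vertex v is *terminal* in S if S satisfies all the sentences on the way to v and none on the edges leaving v. The scheme *secures q* in S if w_v[S] ≥ q for every v terminal in S.

For rational q, "the scheme secures q" is a first-order sentence, computable from the scheme and q.

**(7) LEMMA:** If a scheme secures q in every member of K, then K has an [m,n]-team of computable scientists with m/n ≥ q.

*Proof:* At each vertex, list the pairs consisting of an outgoing edge and a tuple of variables proposed as witnesses for its sentence. Given data σ, compute a path from the root as follows. At each vertex, follow the first pair, among the first length(σ), for which σ contains no counterexample to the universal part. Stop if there is none.

True witnesses are never refuted, and false ones eventually are. So in any environment for S, the computed path eventually always passes through one fixed vertex v that is terminal in S.

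Let n be a common denominator of all the weights. At each vertex u, assign formulas to the integers in (n|w_{u⁻}|, n|w_u|], giving each φ to n(w_u − w_{u⁻})(φ) of them. Scientist i announces the formula assigned to i on the computed path, or x = x if there is none. At least n·w_v[S] scientists converge to correct formulas. ■

## 3 Examples

### 3.1 Networks

Our examples come from a combinatorial problem related to the tree labelings of Kummer [9] and Ambainis [2]. In their problem, a conjecture follows a single branch of a tree. Here it makes a separate choice in each cell of a partition.

**(8) DEFINITION:** A *network* X is an acyclic directed graph whose nodes are all reachable from a root, together with a partition of the nodes into *cells* of bounded finite size. Write z ≤ y if y is reachable from z. *Paths* are finite and start at the root.

For d: X → [0,∞), let ‖d‖ be the supremum over the cells of the sum of d on the cell. A *plan* assigns such a function d_v to each path v, so that

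Σ_{u⊑v} d_u(y) ≥ 1 whenever v ends at y.

Here u ranges over the initial subpaths of v, including v. The *cost* of the plan is sup_v Σ_{u⊑v} ‖d_u‖, and M(X) is the infimum of the costs of plans.

A *homomorphism* of networks sends edges to edges and maps each cell one-to-one into a cell.

Nodes will represent models. Models in the same cell will require different definitions. Along an edge, Nature can exchange one model for another without releasing the conjectures that are already locked.

### 3.2 From networks to models

**(9) PROPOSITION:** There is a finite relational vocabulary with the following property. Let X be a network, and for each j ≥ 1 let π_j be a homomorphism from X to a finite network X_j. Then some theory T satisfies

sup_j 1/M(X_j) ≤ val(MOD(T)) ≤ 1/M(X).

If the sequence X_1, X_2, … is computable, T can be a single sentence.

*Proof:* The vocabulary consists of C, binary symbols E and <, a unary symbol N, and relation symbols for arithmetic on N. Read Eab as "a is attached to b." Let k bound the size of the cells of X.

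*Hidden colors.* We hide information in similar linear orders, in the spirit of [3]. For 0 ≤ c ≤ k, form O_c from ℚ by replacing 0 with c+1 consecutive points and every other rational with a copy of ℤ.

For any c, c′ and finite Y ⊆ O_c, there is an embedding of O_{c′} into O_c whose range includes Y. To see this, enlarge Y to a union of finite runs of consecutive points, lying in distinct blocks. Match these with runs of the same lengths in O_{c′}. Each remaining interval of O_c contains a copy of ℚ, so the corresponding interval of O_{c′} embeds in it.

Given Z = (Z_1,…,Z_k) with Z_c ⊆ ω, define a C-free structure A(Z).

- N is the standard model of arithmetic.
- Attached to each number n are infinitely many *boxes* of kind 0, and infinitely many of kind c for each c with n ∈ Z_c.
- Attached to each box are infinitely many *points* of each color 0,…,k, except that a box of kind c ≥ 1 has no points of color c.
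- Attached to each point of color c are the elements of a copy of O_c, ordered by <.

No other relations hold. For c ≥ 1, the points of color c are defined by a formula φ_c(x). It says that x has c+1 consecutive attached elements, the first with no immediate predecessor and the last with no immediate successor.

Let A(Z,c) be the expansion in which C is defined by φ_c, and let θ_c be ∀x(Cx ↔ φ_c). Let β_n be the ∃∀ sentence "something attached to the number n has no member of C attached to it." Let β_n^c result from substituting φ_c for C. Then A(Z) ⊨ β_n^c iff n ∈ Z_c.

**(10)** If Z_c ⊆ Z′_{c′}, then for every finite Y ⊆ A(Z,c) there is an embedding of A(Z′,c′) into A(Z,c) whose range includes Y.

To prove (10), first add to Y everything to which its members are attached, directly or indirectly. Call a box *pure* if it has no point in C. Every box has infinitely many points outside C, and every impure box has infinitely many inside.

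Use the identity on numbers. Give each box in Y its own preimage, attached to the same number and pure iff the box is pure. The inclusion Z_c ⊆ Z′_{c′} makes this possible. Send the remaining boxes one-to-one to impure boxes outside Y, attached to the same numbers. Within each box, map the points one-to-one so as to respect C and cover those in Y. Finally, embed the attached orders so as to cover the rest of Y.

*The models.* Give the members of each cell of X distinct colors from 1,…,k. For a given cell, put

Z_c = {⟨j,z⟩ : z ∈ X_j and z ≤ π_j(y)}

if the cell has a member y of color c, and put Z_c = ∅ otherwise. For a member y of color c, let S_y = A(Z,c).

Distinct members of a cell give the same C-free structure with different interpretations of C. Hence no formula is correct in both. If y → y′ is an edge, (10) embeds S_{y′} into S_y over any finite subset of S_y.

*The theory.* For y ∈ X_j, let Δ_y^c say that, for z ∈ X_j, the sentence β^c_{⟨j,z⟩} holds exactly when z ≤ y. The *mates* of y are the other members of its cell. Let χ_j be the disjunction, over y ∈ X_j and 1 ≤ c ≤ k, of

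θ_c ∧ Δ_y^c ∧ ⋀{¬Δ_{y′}^{c′} : c′ ≠ c, and y′ ∈ X_j is not a mate of y}.

Since π_j maps cells one-to-one into cells, each S_y satisfies the disjunct given by π_j(y) and the color of y. Put T = {χ_j : j ≥ 1}. We prove the two bounds for any K ⊆ MOD(T) that contains every S_y.

*The upper bound.* Let 0 < q < val(K), and let Ψ solve K with some probability greater than q. By recursion on paths v, with last node y, we choose a position in S_y that locks a claim (t_v,w_v) with w_v ≥ w_{v⁻} and w_v[S_y] ≥ q. At the root, apply (5) to the empty position. At each further step, transfer the previous position by (10) and (4), and then apply (5).

Put d_v(z) = (w_v − w_{v⁻})[S_z]/q. This is a plan. A formula is correct for at most one member of each cell, so ‖d_v‖ ≤ |w_v − w_{v⁻}|/q. The cost is therefore at most 1/q, and q ≤ 1/M(X).

*The lower bound.* Fix j and a positive rational q < 1/M(X_j). Choose a rational-valued plan for X_j of cost at most 1/q. For a set H ⊆ X_j that meets each cell at most once, let

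φ_H = ⋁_c (φ_c ∧ ⋁_{y∈H} Δ_y^c).

Suppose S satisfies the disjunct of χ_j for y and c. Then φ_H is correct in S whenever y ∈ H. Moreover, S ⊨ β_{⟨j,z⟩} iff z ≤ y.

Make the paths of X_j into a scheme, labeling a step to z with β_{⟨j,z⟩}. For each path v with d_v ≠ 0, choose H at random, independently in each cell, so that z ∈ H with probability d_v(z)/‖d_v‖. Let w_v − w_{v⁻} be q‖d_v‖ times the distribution of φ_H. If d_v = 0, put w_v = w_{v⁻}. Every path v that is terminal in S ends at y, so

w_v[S] ≥ q Σ_{u⊑v} d_u(y) ≥ q.

By (7), val(K) ≥ q.

*A single sentence.* We use the familiar device of arithmetizing a list of axioms (compare [5]). If the X_j are computable, T is equivalent to a recursively enumerable set of clauses in the atoms θ_c and β_n^c. Let χ be the conjunction of Robinson's arithmetic on N with the sentence "every clause in this set has a true literal."

The latter sentence is first-order, since there are only k sentences θ_c and the β_n^c are instances of k formulas in n. We express membership in the set by a Σ₁ formula, bound n by the code of the clause, and use formulas that represent the occurrence relations in Robinson's arithmetic. Then χ implies each clause. It also holds in every S_y, where N is standard. So we may take K = MOD(χ). ■

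### 3.3 Computing the cost

Call a network *flat* if its root ρ is alone in its cell and has an edge to every other node, no path has more than two edges, and no edge joins two members of a cell. When describing a flat network, we omit the root and its edges.

**(11) LEMMA:** Let δ ≤ 1. A flat network has a plan of cost at most 2 − δ iff it has a *δ-solution*. This is a function s from the nodes other than ρ to [0,1] such that:

(a) s sums to at most 1 on each cell;

(b) s(a) ≥ δ for every a;

(c) if a ≠ ρ and B is a nonempty set of successors of a within one cell, then Σ_{y∈B}(s(y) − δ) ≥ (|B| − 1)(1 − s(a)).

*Proof:* Given such a plan, let d be its function at the root. Put m = ‖d‖ ≥ 1 and s = d/m. Then (a) holds.

Let d′ belong to the path (ρ,a). Its norm m′ is at least 1 − m·s(a). So 2 − δ ≥ m + m′ ≥ 2 − s(a), which is (b).

For y ∈ B, the path (ρ,a,y) gives 2 − δ ≥ m + m′ + 1 − m·s(y) − d′(y). Sum over B, writing b = |B| and s(B) for the sum of s on B. Since d′ sums to at most m′ on B,

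b(2 − δ) ≥ m[b − (b−1)s(a) − s(B)] + 2b − 1.

The bracket is nonnegative, so we may replace m by 1. This gives (c).

Conversely, given s, use s at the root, extended by the value 1 at ρ. For the path (ρ,a), put 1 − s(a) on a, and put

t(y) = max(0, 1 − s(a) − s(y) + δ)

on each successor y of a. Applying (c) to the nodes of a cell where t is positive shows that this function has norm 1 − s(a). For (ρ,a,y), put max(0, 1 − s(y) − t(y)) on y. This is at most s(a) − δ. The result is a plan of cost at most 2 − δ. ■

For finite X we may take X_j = X in (9). This gives a sentence whose models have value 1/M(X).

**(12) EXAMPLE:** Let X be flat, with one cell of n nodes. It has a δ-solution iff δ ≤ 1/n. So n/(2n−1) is the value of a finitely axiomatizable class.

A *triangle* with *heads* a_1, a_2, a_3 is a cell {c_1,c_2,c_3}, together with edges from each a_i to the two c_l with l ≠ i. Adding the three instances of (11)c with |B| = 2 gives

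**(13)** s(a_1) + s(a_2) + s(a_3) ≥ 1 + 6δ.

If s sums to exactly 1 on the triangle, these three instances read s(a_i) ≥ s(c_i) + 2δ.

**(14) EXAMPLE:** Let X be flat, with one triangle whose heads lie in three cells {a_i,a_i′}. Then s(a_i) ≤ 1 − δ, so (13) gives δ ≤ 2/9. Equality is attained by s(c_i) = 1/3, s(a_i) = 7/9 and s(a_i′) = 2/9. Thus M(X) = 16/9, and 9/16 is the value of a finitely axiomatizable class.

To reach small values we use an instance of the recurrence in [2]. Form X* from two copies of X and a new root ρ*, with edges to both old roots. Its cells are {ρ*} and the unions of the two copies of each old cell.

**(15) LEMMA:** M(X*) = M(X) + 1/2.

*Proof:* Take a plan for X whose root function d has norm m ≥ 1. At ρ*, put 1 on ρ* and d/(2m) on each copy. This has norm 1. On entering a copy, add (1 − 1/(2m))d on that copy, which has norm m − 1/2. Then follow the old plan. The cost rises by 1/2.

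Conversely, take a plan for X* with root function d*. For each path of X, average the functions of its two copies, each restricted to its own copy of X. At the root of X, also add the average of the two restrictions of d*. This is a plan for X. The added average has norm at most ‖d*‖/2, so the cost falls by at least ‖d*‖/2 ≥ 1/2. ■

## 4 Theorems on the probability of discovery

### 4.1 The five largest values

The first theorem applies to arbitrary classes of models, in any countable language.

**(16) THEOREM:** Let (n,q) be one of (1, 2/3), (2, 3/5), (3, 4/7), (4, 9/16). If val(K) > q, then K has an [n, 2n−1]-team.

*Proof:* Let Ψ solve K with some probability greater than q. Rescale all probabilities so that q becomes P and 1 − q becomes R, as in the table.

| n | P | R | a_1, …, a_{n−1} |
|---|---|---|---|
| 1 | 2 | 1 | none |
| 2 | 3 | 2 | 1 |
| 3 | 4 | 3 | 1, 2 |
| 4 | 9 | 7 | 2, 4, 5 |

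Put a_0 = 0, and let f(a) be the number of i ≥ 1 with a_i ≤ a.

For each i < n, the team searches for the first claim of total weight P + a_i that is upheld by the current data. Fix an environment e for S ∈ K, and let W = |μ_e| − μ_e[S]. Then W < R and |μ_e| > P + W. By (2), for each i ≤ f(W) the search converges to a claim with weighting w_i ≤ μ_e.

The first n members vote at *stage 0*, using w_0. Member n+i votes at *stage i*, using w_0,…,w_i. It suffices to arrange that at most f(W) of the first n + f(W) members are wrong.

At stage i put w = max(w_0,…,w_i). A *candidate* is a set defined in S by a formula in the support of w. Its *weight* is the total weight of the formulas that define it. Let a(B) be |w| minus the weight of B, and call B *live* if a(B) < R.

The number a(B) is nondecreasing in i. So a live candidate has w_0-weight greater than P − R. The interpretation of C is always a live candidate, since the weight against it is at most W.

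Our voting rule depends only on the weightings and on which of their finitely many formulas are coextensive in S. Ties are broken by a fixed ordering of formulas. Each pattern of coextensiveness is described by a C-free sentence. Hence a member can cast its vote by announcing one formula, defined by cases on the pattern, without knowing which pattern holds.

All votes go to candidates that are live at the time. We maintain the following invariant, which proves the theorem at stage f(W):

*Each live B has at most f(a(B)) votes against it.*

*Stage 0.* A live candidate of weight u needs n − f(P − u) votes. For n ≤ 3 this is ⌈u⌉ − 1 < u, so the needs total less than P = n + 1.

For n = 4, the need is 4, 3, 2 or 1 according as u lies in (7,9], (5,7], (4,5] or (2,4]. At most one candidate needs three or more votes, and its weight exceeds twice its need minus one. Every other weight exceeds twice the need. Needs totaling 5 or more would therefore require total weight greater than 9.

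So all needs can be met. Give any spare votes to a heaviest candidate.

*Stage i ≥ 1.* Call a live B *tight* if it already has f(a(B)) votes against it. If just one candidate is tight, vote for it. If none is, vote for any live candidate. It remains to rule out two tight candidates B and B′. If u is the weight of all the other candidates, then

**(17)** 2R > a(B) + a(B′) = |w| + u ≥ P + a_i + u.

*Case i = n−1.* Here P + a_i = 2R, contradicting (17).

*Case i = n−2, with n = 3 or 4.* Both a(B) and a(B′) exceed P + a_i − R ≥ a_{n−1}. So each has n−1 votes against it, among the 2n−3 already cast. Each thus has n−2 votes, and one vote went to a third candidate. Hence u > P − R, which contradicts (17) for both values of n.

*Case n = 4, i = 1.* Both a(B) and a(B′) exceed 4, and one is at least 5.5. Of the four votes cast, one candidate therefore has one and the other at most two. A third candidate has a vote, so u > 2. By (17), both a(B) and a(B′) now exceed 6, so B and B′ have one vote each.

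If the other two votes went to different candidates, or to one candidate that needed both, then u > 4. Otherwise they went to a candidate that was heaviest at stage 0, say of weight h. Then u ≥ max(h, 9 − 2h) ≥ 3. In either event (17) fails. ■

Combining the theorem with (12) and (14) gives the top of the hierarchy.

**(18) COROLLARY:**

(a) Every class has value 1, 2/3, 3/5, 4/7, or at most 9/16. Each of these five numbers is the value of a finitely axiomatizable class.

(b) The universal scientist of [11, Theorem (15)], supplied with the axioms, solves every recursively axiomatizable class of value greater than 2/3. Some finitely axiomatizable class has a [2,3]-team but is solved by no deterministic scientist.

### 4.2 An interval of values

The gaps of Section 4.1 disappear before the probability has fallen to 1/2.

**(19) THEOREM:** Every real α with 0 < α ≤ 7/13 is the value of an elementary class.

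*Proof:* Let G be a directed graph without loops, whose vertices i carry bounded labels ℓ(i) ∈ ω. We associate two flat networks with G.

The network X¹(G) consists of:

- one cell {b,b′};
- for each vertex i, a cell containing in_i, out_i and ℓ(i) further nodes called *tokens*;
- for each arrow i → i′, a new triangle with heads in_{i′}, out_i and b, in that order.

The network X²(G) consists of:

- one cell {b_1,b_2,b_3,b_4};
- for each vertex i, a cell containing in_i, in′_i, out_i and ℓ(i) tokens;
- edges from every token to b_1,…,b_4;
- for each arrow i → i′, edges from out_i to in_{i′} and in′_{i′}.

For real γ ≥ 0 put

F_1(γ) = 2 − 1/(7+γ),  F_2(γ) = 2 + γ/(3+2γ).

These functions are continuous and increasing, with ranges [13/7, 2) and [2, 5/2).

**(20) LEMMA:** Let h ∈ {1,2} and γ ≥ 0.

(a) If G is the path 0 → 1 → 2 → ⋯ with ℓ(i) = ⌊(i+1)γ⌋ − ⌊iγ⌋, then M(X^h(G)) ≥ F_h(γ).

(b) Suppose r and r⁺ map the vertices of G to [0,1], with r(i) − r⁺(i) + ℓ(i) ≤ γ for each vertex and r(i′) = r⁺(i) for each arrow i → i′. Then M(X^h(G)) ≤ F_h(γ).

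*Proof of the lemma:* Given δ, put

- λ = 7δ and κ = δ, if h = 1;
- λ = 1 + 2δ and κ = 2(1 + 2δ)/3, if h = 2.

In both cases, λ + γκ ≤ 1 is equivalent to 2 − δ ≥ F_h(γ), and the two equalities correspond.

*Part (a).* Let s be a δ-solution. Write I_i for s(in_i) if h = 1, and for s(in_i) + s(in′_i) if h = 2. Every arrow i → i′ satisfies

s(out_i) + I_{i′} ≥ λ.

For h = 1 this follows from (13) and s(b) ≤ 1 − δ. For h = 2 it is an instance of (11)c. Also, every token receives at least κ. For h = 1 this is (11)b. For h = 2 it follows from (11)c with B = {b_1,…,b_4}.

Adding the constraints (11)a for the first n vertex cells gives (n−1)λ + ⌊nγ⌋κ ≤ n. Letting n grow, we obtain λ + γκ ≤ 1. Now apply (11).

*Part (b).* Take δ = 2 − F_h(γ), so that λ + γκ = 1. Give every token the value κ.

For h = 1, we have 0 < δ ≤ 1/7. Put

s(b) = 1 − δ,  s(b′) = δ,  s(in_i) = (3 + r(i))δ,  s(out_i) = (4 − r⁺(i))δ.

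On the triangle of an arrow i → i′, use the values

(1 + r⁺(i))δ,  (2 − r⁺(i))δ,  1 − 3δ.

They sum to 1, and each head exceeds the corresponding value by exactly 2δ. So (11)c holds. All the values are at least δ.

For h = 2, we have δ ≤ 0. Put

s(b_l) = 1/4,  s(in_i) = s(in′_i) = κr(i)/2,  s(out_i) = λ − κr⁺(i).

These values are nonnegative, so (11)b holds. Condition (11)c holds with equality for the two successors of out_i in a cell. For a token and |B| = m ≤ 4, its left side is m(1/4 − δ) = (3m/4)(1 − κ). This is at least (m − 1)(1 − κ), as required.

In both cases the cell of vertex i sums to λ + κ(r(i) − r⁺(i) + ℓ(i)) ≤ 1. So s is a δ-solution. ■

Returning to the theorem, we have 1/α ≥ 13/7. We can therefore write

1/α = F_h(γ) + m/2

with h ∈ {1,2}, γ ≥ 0 and m ∈ ω. Let G be the path of (20)a, and choose nonincreasing rationals γ_j converging to γ.

Define a finite graph G_j as follows. Its vertices are the tuples (r, r⁺, ℓ, ε) such that

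r, r⁺ ∈ {0, 1/j, …, 1},  ℓ ∈ ω,  ε ∈ {0,1},  r − r⁺ + ℓ ≤ γ_j + 1/j.

The label of a vertex is ℓ. There is an arrow from one vertex to another when r⁺ of the first equals r of the second and their last coordinates differ. By (20)b,

M(X^h(G_j)) ≤ F_h(γ_j + 1/j).

Put r_i = 1 − (iγ − ⌊iγ⌋). Then r_i − r_{i+1} + ℓ(i) = γ. Hence

i ↦ (⌊jr_i⌋/j, ⌊jr_{i+1}⌋/j, ℓ(i), i mod 2)

maps G into G_j, preserving labels and arrows. It induces a homomorphism from X^h(G) to X^h(G_j).

Apply the operation * to these networks m times, obtaining X and X_j with homomorphisms X → X_j. By (15) and (20),

M(X) ≥ 1/α  and  M(X_j) ≤ F_h(γ_j + 1/j) + m/2.

The last bound tends to 1/α. Proposition (9) now gives an elementary class of value exactly α. ■

### 4.3 Recursively axiomatizable classes

A real is *left-c.e.* if it is the limit of a computable nondecreasing sequence of rationals. Within the interval of Theorem (19), this is the only restriction imposed by effective or even finite axiomatization.

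**(21) THEOREM:** For 0 < α ≤ 7/13, the following are equivalent.

(a) α is left-c.e.

(b) α is the value of the class of models of a single sentence.

(c) α is the value of a recursively axiomatizable class.

*Proof:* Assume (a). In the preceding proof, γ = F_h⁻¹(1/α − m/2). The inverse F_h⁻¹ is an increasing rational function with rational coefficients, and its domain is open on the right. So the γ_j can be chosen computably. The sequence X_j is then computable, and (9) gives (b). Clearly (b) implies (c).

The remaining implication uses a compactness argument of the kind that underlies the universal scientists of [11, 12].

**(22) LEMMA:** If q is rational and 0 < q < val(MOD(T)), then some scheme secures q in every model of T.

*Proof of the lemma:* Choose η > 0 and Ψ that solves MOD(T) with some probability greater than q + η. We prove the following by induction on ⌊(1 − |w|)/η⌋.

*If S ⊨ T and (σ,S,g) locks (t,w), then there are an ∃∀ sentence ψ true in S and a scheme with root weighting w that secures q in every model of T ∪ {ψ}.*

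Let Θ be the set of ∃∀ sentences true in S. Consider any model U of T ∪ Θ with w[U] < q. By compactness and the Löwenheim–Skolem theorem, some countable U′ elementarily equivalent to U has an assignment satisfying all the universal formulas that g satisfies in S.

By (4) and (5), some position in U′ locks a claim (t′,w′) with w′ ≥ w and w′[U′] ≥ q + η. Thus |w′| > |w| + η. In particular, no such U exists in the base case. The induction hypothesis supplies a sentence ψ_U true in U, and a scheme with root weighting w′ that secures q in every model of T ∪ {ψ_U}.

So every model of T ∪ Θ either gives correct weight at least q under w or satisfies some ψ_U. By compactness, a single ψ ∈ Θ and finitely many ψ_U suffice for this. Attach their schemes to a root with weighting w, by edges labeled ψ_U. This completes the induction.

Apply the statement to the empty position in each model of T. By compactness, finitely many of the resulting sentences cover MOD(T). Attach their schemes, by edges labeled with these sentences, to a root with weighting 0. ■

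By (7) and (22), α = val(MOD(T)) is the supremum of the rationals q such that T proves, for some scheme, that it secures q. If T is recursively enumerable, so is this set of rationals. Thus (c) implies (a). ■

**(23) COROLLARY:**

(a) Suppose 0 < p < p′ and p < 7/13. There is a sentence whose models are solved with probability p by a finite team of computable scientists, but with probability p′ by no probabilistic scientist.

(b) There is a sentence whose models have a noncomputable value. No finite team attains that value.

*Proof:* For (a), apply (21) to a rational strictly between p and min(p′, 7/13), and use (22) and (7). For (b), apply it to a noncomputable left-c.e. real in (0, 7/13]. ■

## 5 Concluding remarks

The universal scientist of [11] is as powerful as any coin-tossing scientist whose guaranteed success probability exceeds 2/3. Below 7/13 the opposite extreme holds: every reduction in the required probability makes more finitely axiomatizable classes solvable. We have determined the possible positive values everywhere except in the interval (7/13, 9/16). By Example (12), that interval contains at least the values 5/9 and 6/11.

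**(24) OPEN QUESTION:**

(a) Which numbers between 7/13 and 9/16 are values? Is 7/13 the largest accumulation point of the set of values?

(b) Suppose a recursively axiomatizable class is solvable with rational probability p. By (22) and (7), computable scientists achieve every smaller probability. Can a computable probabilistic scientist always achieve p itself?

## References

[1] Ambainis, A., "Probabilistic inductive inference: a survey," *Theoretical Computer Science* 264, 2001. arXiv:cs/9902026.

[2] Ambainis, A., "Probabilistic and team PFIN-type learning: general properties," *Journal of Computer and System Sciences* 74, 2008. arXiv:cs/0504001.

[3] Ash, C. & Knight, J., "Pairs of recursive structures," *Annals of Pure and Applied Logic* 46, 1990.

[4] Blum, L. & Blum, M., "Toward a mathematical theory of inductive inference," *Information and Control* 28, 1975.

[5] Craig, W. & Vaught, R., "Finite axiomatizability using additional predicates," *Journal of Symbolic Logic* 23, 1958.

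[6] Daley, R., Pitt, L., Velauthapillai, M. & Will, T., "Relations between probabilistic and team one-shot learners," *Proceedings of COLT*, 1991.

[7] Freivalds, R., "Finite identification of general recursive functions by probabilistic strategies," *Fundamentals of Computation Theory*, 1979.

[8] Jain, S. & Sharma, A., "Computational limits on team identification of languages," *Information and Computation* 130, 1996.

[9] Kummer, M., "The strength of noninclusions for teams of finite learners," *Proceedings of COLT*, 1994.

[10] Meyer, L., "Probabilistic language learning under monotonicity constraints," *Theoretical Computer Science* 185, 1997.

[11] Osherson, D., Stob, M. & Weinstein, S., "Logic and Learning," Technical Report MS-CIS-90-65, University of Pennsylvania, 1990.

[12] Osherson, D., Stob, M. & Weinstein, S., "A universal method of scientific inquiry," *Machine Learning* 9, 1992.

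[13] Pitt, L., "Probabilistic inductive inference," *Journal of the ACM* 36, 1989.
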